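# Sharp Limits of Causal Identifiability under Nonlinear Gaussian Heteroscedastic Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroscedastic noise models (HNMs) let the causes of a variable determine both its mean and its scale. Yin et al. (2024) state that the causal DAG of an HNM is identifiable when the noises are Gaussian, the means are nonlinear in every parent, and the scales are piecewise functions. Reading "piecewise" as a property of each scale function as a whole, we prove that these conditions suffice if and only if there are at most three variables. Without the piecewise condition, we classify all failures on three variables. They form one explicit family, and none has differentiable means. On four variables, identifiability can fail even with real-analytic mechanisms and a faithful distribution. The failure can also be total: on any odd number $N\ge3$ of variables, a complete DAG and its reverse can generate the same distribution, if mechanisms may jump. Under all three conditions, with continuous mechanisms, a learner given the exact distribution and the skeleton has minimax structural Hamming distance $(1/4+o(1))N^2$, the error of random orientation. All our examples have Gaussian sources. Their scales are not bounded away from zero, and this is unavoidable.

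## Introduction

Recovering a causal directed acyclic graph (DAG) from observational data requires restrictions on the structural equation model (SEM). For additive Gaussian noise, a simple restriction works in every dimension: the DAG is identifiable if each mean is sufficiently smooth and nonlinear in each parent (Peters et al. 2014, Corollary 31). This condition can be checked one mechanism at a time.

Noise variances often depend on the causes, so it is natural to seek a similar condition for heteroscedastic noise models. Yin et al. (2024, Theorem 1) propose Gaussian noises, means that are nonlinear in every parent, and piecewise scales. Chikahara (2026) builds on these conditions to identify separate mean and variance graphs.

The piecewise condition serves to exclude a known family of reversible bivariate models. The nonlinear members of that family have a non-Gaussian cause, whereas every source of a Gaussian HNM is Gaussian. On two variables the condition is therefore redundant, and one might hope to remove it altogether. We show that this is impossible. Moreover, imposing it does not secure identifiability beyond three variables, unless it is strengthened, for example to a requirement on each parent separately.

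**Main Contributions:** All results concern Gaussian HNMs whose means are nonlinear in every parent. 1) We classify the unidentifiable models on at most three variables, assuming only measurability (Theorem 1). 2) We show that three is the exact number of variables up to which piecewise scales guarantee identifiability (Theorem 2). The same threshold holds for analytic mechanisms, even under faithfulness (Theorem 3). 3) We construct dense models in which every edge can be reversed (Theorem 4). This gives an asymptotically tight lower bound on the worst-case error of orienting a known skeleton (Corollary 1).

## Related works

Bivariate densities with Gaussian conditionals in both directions go back to Bhattacharyya (1943); see also Gelman and Meng (1991) and Arnold, Castillo, and Sarabia (2001). Khemakhem et al. (2021) and Bodik and Chavez-Demoulin (2023) encounter them as the exceptions to bivariate identifiability. For general noise, Immer et al. (2023) and Strobl and Lasko (2023) derive a differential equation that reversible pairs must satisfy.

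Multivariate results use the reduction of Peters et al. (2014), which conditions on other variables until a reversible pair appears. Strobl and Lasko (2023), Bodik and Chavez-Demoulin (2023), and Xia et al. (2026) assume that the resulting conditional pairs are identifiable. This leaves open whether a nonlinear reversible pair can be completed to two full models with Gaussian sources. To our knowledge, earlier unidentifiable examples with Gaussian noise have either an affine edge or a non-Gaussian source. Ours have neither. Table 1 summarizes the comparison.

| Work | Variables | Sources | Result |
|---|---|---|---|
| Khemakhem et al. (2021) | 2 | General | Form of reversible pairs |
| Bodik and Chavez-Demoulin (2023); Xia et al. (2026) | Any | General | Sufficient conditions on conditional pairs |
| Yin et al. (2024); Chikahara (2026) | Any | Gaussian | Conditions on means and scales |
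| This paper | At most 3 | Gaussian | Classification for nonlinear means |
| This paper | At least 4 | Gaussian | Counterexamples and minimax bound |

*Table 1: Identifiability results for HNMs.*

## Background and formulation

### Preliminaries

Let $\mathcal G$ be a DAG on $N$ nodes, and let $\pi_n$ be the parent set of node $n$. We use the model of Yin et al. (2024).

**Definition 1.** *(Heteroscedastic noise model)* An HNM on $\mathcal G$ is a system
$$X_n=f_n(X_{\pi_n})+\sigma_n(X_{\pi_n})E_n,\qquad n=1,\dots,N,$$
where the $E_n$ are independent standard Gaussians, and the mechanisms $f_n$ and $\sigma_n>0$ are measurable. At a source, both mechanisms are constants.

Every HNM has a positive density, so null sets are Lebesgue null sets. A *section* of a mechanism along an edge $j\to n$ is the function of $x_j$ obtained by fixing the other parents.

**Definition 2.** *(Conditions on the mechanisms)* An HNM is

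- *nonlinear* if, along every edge $j\to n$, a positive-measure set of sections of $f_n$ are not almost everywhere (a.e.) affine;
- *strongly nonlinear* if this holds for almost all sections along every edge;
- *piecewise* if, at every non-source $n$, the scale $\sigma_n$ is analytic on each of finitely many pieces of its domain but is not a.e. equal to an analytic function.

Our positive results assume only nonlinearity, while all our examples are strongly nonlinear. In a nonlinear HNM every parent affects its child, so causal minimality holds.

### Problem statement

An HNM on $\mathcal G$ is *identifiable* if every HNM with the same distribution has a DAG containing $\mathcal G$. We use containment because unused parents can always be added. The *reverse* of a DAG is obtained by reversing all its edges. The structural Hamming distance (SHD) between two DAGs is the number of pairs of nodes on which they differ.

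**Our goal is to find the dimensions in which the conditions of Definition 2 force identifiability, and to measure the ambiguity that remains when they do not.**

### Classification on three variables

Let $0<|\mu|<\lambda$. Let $h$ be measurable with $|h(y)|=|y|$, and not a.e. equal to $y$ or to $-y$. Consider
$$
\begin{aligned}
X&=E_1/\sqrt{\lambda^2-\mu^2},\\
Y&=\mu(1+X^2)+\sqrt{1+X^2}\,E_2,\\
Z&=\frac{X\,h(Y)}{\lambda(1+X^2)}+\frac{E_3}{\lambda\sqrt{1+X^2}}.
\end{aligned}\tag{1}
$$
This HNM is strongly nonlinear, and the product of its scales is constant. With $u=1+x^2$, its density is therefore proportional to $e^{-H/2}$, where
$$
\begin{aligned}
H&=(\lambda^2-\mu^2)u+\frac{(y-\mu u)^2}{u}+\lambda^2u\Big(z-\frac{xh(y)}{\lambda u}\Big)^2\\
&=\lambda^2(1+x^2)(1+z^2)-2\lambda h(y)xz+y^2-2\mu y.
\end{aligned}\tag{2}
$$
The last expression is symmetric in $x$ and $z$. Exchanging $X$ and $Z$ in Eq. (1) thus reverses all three edges and preserves the distribution. There are no other examples.

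**Theorem 1.** *(Classification) A nonlinear HNM on $N\le3$ variables is unidentifiable if and only if $N=3$ and, up to null sets, relabeling, and invertible affine changes of the individual variables, it has the form (1). In particular, it is identifiable if its means are differentiable.*

The last assertion holds because continuity forces $h(y)=\pm|y|$. The appendices contain the proofs of all results.

### The exact range of the piecewise condition

**Theorem 2.** *(Dimension threshold) Every nonlinear piecewise HNM on at most three variables is identifiable. For every $N\ge4$, there are two strongly nonlinear piecewise HNMs on $N$ variables with continuous mechanisms, different DAGs, and the same distribution.*

For an explicit example, take Eq. (1) with $\lambda=\sqrt2$, $\mu=1$ and $h(y)=|y|$. Let $S$ be an independent standard Gaussian and put $r=1+\operatorname{ReLU}(S)$. The vector
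$$\big(S,\ r(X-1),\ rY,\ r(Z-1)\big)\tag{3}$$
follows such an HNM on each of the complete DAGs with orders $(1,2,3,4)$ and $(1,4,3,2)$.

**Comparison with the stated identifiability theorem:** Eq. (3) contradicts Theorem 1 of Yin et al. (2024), and Theorem B.4 of Chikahara (2026), when "piecewise" refers to each scale function as a whole. The proof of Yin et al. fixes all but one parent and applies a bivariate lemma to the resulting section. However, a section of a piecewise function need not be piecewise. In Eq. (3), fixing $S$ removes every break point of every scale.

Two repairs are available. The following is a variant of the known reduction to pairs (Peters et al. 2014; Bodik and Chavez-Demoulin 2023, Consequence 3), included to delimit our examples.

**Proposition 1.** *(Repaired conditions) A nonlinear HNM is identifiable if, for every edge $j\to n$, either (i) $\inf\sigma_n>0$, or (ii) a positive-measure set of sections of $\sigma_n^{-2}$ along the edge are not a.e. polynomials of degree at most two.*

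By (ii), it suffices to require piecewise sections along every edge. Condition (i) holds for the neural parameterization of Yin et al., so our examples lie outside the class that their algorithm fits.

### Analytic mechanisms on four variables

The examples so far rely on a mean that is not differentiable. A fourth variable makes this unnecessary.

**Theorem 3.** *(Analytic counterexample) The HNM*
$$
\begin{aligned}
X&=E_1,\\
U&=1+X^2+\sqrt{(1+X^2)(2+X^2)}\,E_2,\\
V&=U^2+\frac{1+U}{2+X^2}+\frac{E_3}{\sqrt{2+X^2}},\\
Z&=\frac{1}{\sqrt{1+(V-U^2)^2}}\Big(\frac{XU}{1+X^2}+\frac{E_4}{\sqrt{1+X^2}}\Big)
\end{aligned}\tag{4}
$$
*is strongly nonlinear and has real-analytic mechanisms. Its distribution is faithful to its complete DAG and is invariant under exchanging $X$ and $Z$. Hence the same equations in the order $(Z,U,V,X)$ generate the same distribution, with five of the six edges reversed.*

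Together, Theorems 1 and 3 show that the identifiability theorem for smooth nonlinear Gaussian additive noise models extends to HNMs exactly when $N\le3$.

## Total reversal and a minimax lower bound

A small counterexample leaves room for a guarantee that most edges of a large graph can be oriented. The next result excludes this.

**Theorem 4.** *(Total reversal) Let $m\ge2$. In each of the following cases there is a DAG $\mathcal G$ on $N$ nodes such that strongly nonlinear HNMs on $\mathcal G$ and on its reverse generate the same distribution.*

*(a) $N=2m-1$ and $\mathcal G$ is complete. The mechanisms may be discontinuous.*

*(b) $N=4m-2$, $\mathcal G$ has $N(N-2)/2$ edges, and all mechanisms are real-analytic.*

The construction starts from an exchangeable Gaussian sequence. Between each two neighbors we insert a noisy product of the sum to the left and the sum to the right. The result is conditionally Gaussian in both directions, but the inserted variables act linearly. We then let each inserted variable rotate all the original variables to its right. Up to a global rotation, which preserves the distribution, this is the same as rotating those to its left in the opposite sense. Sign changes give (a), and rotations of the plane give (b).

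**Corollary 1.** *(Minimax SHD) For $N\ge7$, let $\mathcal M_N$ be the class of strongly nonlinear piecewise HNMs on $N$ variables with continuous mechanisms. Over all randomized learners $\widehat{\mathcal G}$ given the exact distribution and the skeleton,*
$$\frac{(N-4)(N-6)}4\ \le\ \inf_{\widehat{\mathcal G}}\sup_{\mathcal M_N}\mathbb E\,\mathrm{SHD}(\widehat{\mathcal G},\mathcal G)\ \le\ \frac{N(N-1)}4.$$
*The same bounds hold for the class of strongly nonlinear HNMs with analytic mechanisms.*

The upper bound comes from orienting the skeleton at random. The lower bound applies in particular to every algorithm that works from samples, whatever their number.

## Conclusion

Gaussian noise, nonlinear means and piecewise scales guarantee an identifiable causal DAG on up to three variables and no further. Replacing the piecewise condition by analyticity leaves this threshold unchanged. On large graphs, neither set of conditions gives an asymptotic worst-case advantage over random orientation. A general guarantee needs an additional assumption, such as a positive lower bound on the scales or a restriction on their dependence on each parent.

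## Appendix A. Identifiability on at most three variables

We first treat exchanges of adjacent variables and then analyze the one order that these may fail to reach. Functions that agree a.e. are identified throughout.

Call an order of the variables *valid* if each variable is Gaussian given its predecessors. Every topological order of an HNM is valid.

To prove that a nonlinear HNM on $\mathcal G$ is identifiable, it suffices to show that every valid order is topological for $\mathcal G$. Indeed, a topological order of a competing HNM is then common to both models. Their means at node $n$ agree, since both equal the conditional mean given the predecessors. This function depends on every parent in $\mathcal G$, so the competing DAG contains $\mathcal G$.

### A.1 Three lemmas

Suppose $F(x,y)=\alpha(x)y^2+\beta(x)y+\gamma(x)$. By Fubini's theorem, for almost every triple $y_1,y_2,y_3$,
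$$F(x,y)=\sum_{j=1}^3\ell_j(y)F(x,y_j),\tag{5}$$
where the $\ell_j$ are the Lagrange interpolation polynomials. Thus any linear space that contains almost every $F(\cdot,y)$ contains $\alpha,\beta,\gamma$.

**Lemma 1.** *Let $r_1,\dots,r_k$ be real rational functions that are positive a.e., and let $c_1,\dots,c_k\in\mathbb R$. If $\sum_jc_j\log r_j$ is rational, then $\sum_jc_j\operatorname{ord}_\zeta r_j=0$ for every $\zeta\in\mathbb C$. In particular, if $\log r_1$ is rational, then $r_1$ is constant.*

*Proof.* The derivative $\sum_jc_jr_j'/r_j$ has residue $\sum_jc_j\operatorname{ord}_\zeta r_j$ at $\zeta$. The derivative of a rational function has only zero residues. ∎

The next lemma is classical (Bhattacharyya 1943). We give a proof that needs no smoothness.

**Lemma 2.** *Let $(X,Y)$ have a positive density $p$, with $Y\mid X$ and $X\mid Y$ Gaussian. Then*
$$-2\log p=Q(x)y^2-2P(x)y+R(x)$$
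*for polynomials $P,Q,R$ of degree at most two. If $X$ is also Gaussian, then $(X,Y)$ is jointly Gaussian.*

*Proof.* The first assertion follows from Eq. (5). Integrating over $y$ gives $-2\log p(x)=R-P^2/Q+\log Q+\text{const}$. If this is quadratic, then $Q$ is constant by Lemma 1. It follows that $\deg P^2\le2$, so $\log p$ has total degree two. ∎

**Lemma 3.** *In a nonlinear HNM, a valid order that differs from a topological order by one exchange of adjacent nodes is topological.*

*Proof.* Let $j$ immediately precede $n$ in the topological order, and suppose that exchanging them gives a valid order. Given the earlier variables, $X_j$, $X_n\mid X_j$ and $X_j\mid X_n$ are Gaussian. By Lemma 2 the pair is conditionally jointly Gaussian. So $f_n$ is affine in $x_j$ for almost all values of the earlier variables, and $j$ is not a parent of $n$. ∎

### A.2 Proof of Theorem 1

Eq. (2) shows that the models (1) are unidentifiable. For the converse, Lemma 3 settles $N\le2$. Let $N=3$, with topological order $XYZ$. Lemma 3 covers the orders $YXZ$ and $XZY$.

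If $ZXY$ is valid, Lemma 2 makes $(Y,Z)$ jointly Gaussian given $X$, so $XZY$ is valid. If $YZX$ is valid, it makes $(Z,X)$ jointly Gaussian given $Y$, so $YXZ$ is valid. In both cases we apply Lemma 3 twice.

It remains to suppose that $ZYX$ is valid, and to show that it is topological or the model has the form (1).

**Step 1: the conditional precision factorizes.** Write $H=-2\log p(x,y,z)$. Lemma 2, applied given $Y=y$, yields
$$H=Q_y(x)z^2-2P_y(x)z+R_y(x)$$
with polynomials of degree at most two in $x$. Hence
$$H_2(x,y):=-2\log p(x,y)=R_y-P_y^2/Q_y+\log Q_y+\text{const}.$$
Since $Y\mid X$ is Gaussian, we also have $H_2=\alpha(x)y^2+\beta(x)y+\gamma(x)$ with $\alpha>0$. Eq. (5) and Lemma 1 give, for almost every $y$ and all $\zeta\in\mathbb C$,
$$\operatorname{ord}_\zeta Q_y=\sum_{j=1}^3\ell_j(y)\operatorname{ord}_\zeta Q_{y_j}.$$
The right side is a polynomial in $y$ with values a.e. in $\{0,1,2\}$, so it is constant. Therefore $Q_y(x)=c(y)q(x)$, where $c>0$ and $q$ is a fixed nonnegative monic polynomial of degree zero or two.

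By symmetry, the coefficient of $x^2$ in $H$ has the form $\tilde c(y)\tilde q(z)$. Comparing the coefficients of $x^2z^2$ shows that either $q=\tilde q=1$, or both are quadratic and $c=\tilde c$.

**Step 2: the constant case.** If $q=\tilde q=1$, then $H$ has total degree two in $(x,z)$. So $(X,Z)$ is jointly Gaussian given $Y$. In particular $X\mid Y$ is Gaussian, and Lemma 2 shows that $Y$ is Gaussian. The orders $XYZ$, $YXZ$, $YZX$, $ZYX$ are then all valid, and Lemma 3 makes each in turn topological.

**Step 3: the quadratic case.** Translate $x$ and $z$ so that $q=x^2+s$ and $\tilde q=z^2+t$, with $s,t\ge0$. Then
$$H=c\,(x^2+s)(z^2+t)-2axz-2bx-2dz+e,$$
where $a,b,c,d,e$ are functions of $y$. With $g=e-a^2/c+\log c+\text{const}$, we obtain
$$H_2-\log q=ct\,q-2b\,x+g-\frac{2ad}{c}\cdot\frac xq+\frac{a^2s-d^2}{c}\cdot\frac1q.\tag{6}$$
The functions $q,x,1,x/q,1/q$ are linearly independent. By Eq. (5), their span contains $\alpha$, $\beta$ and $\gamma-\log q$. So the five coefficients in Eq. (6) are polynomials in $y$ of degree at most two.

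Integrating over $y$ gives
$$-2\log p(x)=\Big(\gamma-\log q-\frac{\beta^2}{4\alpha}\Big)+\log(\alpha q)+\text{const}.$$
The bracket is rational and $X$ is Gaussian. Lemma 1 gives $\alpha=k/q$ for a constant $k>0$. Consequently $ct$, $b$, $g$ and $ad/c$ are affine in $y$, while $(a^2s-d^2)/c$ has leading term $ky^2$. The last fact forces $s>0$.

The same argument in the order $ZYX$ shows that $t>0$ and that $d$ and $ab/c$ are affine. Since $ct$ is positive and affine, $c$ is constant. Therefore $a^2$ is a polynomial of degree exactly two.

**Step 4: using nonlinearity.** We have $f_Z=(a(y)x+d(y))/(cq(x))$. This depends on $y$, so $Y$ is a parent of $Z$. Since $d$ is affine, nonlinearity implies that $a$ is not.

Suppose $d$ is not identically zero. The polynomial $a^2d^2=(ad)^2$ has degree at most two, so $d$ is constant. Then $a=(ad)/d$ is affine, a contradiction. Thus $d=0$, and likewise $b=0$.

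Rescale $x$ and $z$ so that $s=t=1$, and write $c=\lambda^2$ and $a=\lambda h$ with $\lambda>0$. After an affine change of $y$, we have $h^2=y^2+\kappa$ for some $\kappa\ge0$. Since $g$ is affine, $e=y^2-2\mu y+\text{const}$ for some $\mu$. Completing squares as in Eq. (2) gives
$$-2\log p(x)=(\lambda^2-\mu^2)x^2-\frac{\kappa x^2}{1+x^2}+\text{const}.$$
As $X$ is Gaussian, $\kappa=0$ and $|\mu|<\lambda$. The conditionals are now those of Eq. (1). The variance of $Y\mid X$ is nonconstant, so $X$ is a parent of $Y$, and nonlinearity gives $\mu\ne0$. Finally, $h$ is not affine because $a$ is not. ∎

### A.3 Proof of Proposition 1

Let $j$ be last in a valid order, so that $X_j$ is Gaussian given all other variables. Suppose $j$ has a child. Fix a topological order, let $n$ be the last child of $j$ in it, and let $A$ consist of $n$ and its predecessors.

Every factor of the density that involves $x_j$ belongs to a node of $A$. Hence $X_j$ is Gaussian given $X_{A\setminus\{j\}}$. Also, $X_n$ is Gaussian given $X_{A\setminus\{n\}}$. Apply Lemma 2 to $(X_j,X_n)$ given the rest of $A$. It shows that almost all sections of $Q=\sigma_n^{-2}$ and $P=f_n\sigma_n^{-2}$ along $j\to n$ are polynomials of degree at most two. This contradicts (ii).

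Under (i), these sections of $Q$ are bounded and hence constant. The coefficient of $x_j^2$ in $Qx_n^2-2Px_n+R$ is then affine in $x_n$. It is also positive, so it is constant, and $P$ has no quadratic term. Thus $f_n=P/Q$ is affine in $x_j$, again a contradiction.

So $j$ is a sink. Deleting it and repeating shows that the valid order is topological. ∎

## Appendix B. Counterexamples on four variables

### B.1 Proof of Theorem 2

**Lemma 4.** *Suppose two strongly nonlinear HNMs with continuous means and analytic scales have the same distribution. Add to both DAGs a node $S$ that is a parent of every other node. The enlarged DAGs carry strongly nonlinear piecewise HNMs with continuous mechanisms and a common distribution.*

*Proof.* Choose a point $w$ with $w_n\ne f_n(w_{\pi_n})$ for every $n$ in both models. Almost every point qualifies. Let $S$ be an independent standard Gaussian, put $r(s)=1+\operatorname{ReLU}(s)$, and set $\tilde X=r(S)(X-w)$. In either model, the mechanisms of $\tilde X_n$ are
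$$\tilde f_n=r(s)\Big[f_n\Big(w_{\pi_n}+\frac{\tilde x_{\pi_n}}{r(s)}\Big)-w_n\Big],\qquad
\tilde\sigma_n=r(s)\,\sigma_n\Big(w_{\pi_n}+\frac{\tilde x_{\pi_n}}{r(s)}\Big).$$
Both are continuous. For fixed $s$, the sections along old edges are affine transforms of the old sections, so almost all of those of $\tilde f_n$ are non-affine.

For fixed $\tilde x$, both mechanisms are constant on $s\le0$ and unbounded as $s\to\infty$. Thus every section of $\tilde f_n$ along $S\to n$ is non-affine, and $\tilde\sigma_n$ is not analytic. Being continuous, it is not a.e. equal to an analytic function either. It is analytic on each of the pieces $s<0$ and $s>0$. ∎

In Eq. (1), the non-source $Y$ has an analytic scale. So no model of that form is piecewise, and Theorem 1 gives the first assertion of Theorem 2. For the second, apply Lemma 4 to Eq. (1) with $h(y)=|y|$ and to its reverse. The choice $w=(1,0,1)$ gives Eq. (3). For $N>4$, add isolated nodes. ∎

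### B.2 Proof of Theorem 3

**A symmetric representation.** Let $X,\ C-1,\ \xi_1,\ \xi_2$ be independent standard Gaussians, and define
$$Z=\frac{CX+\xi_1}{\sqrt{1+C^2}},\qquad U=C+\sqrt{1+C^2}\,XZ+\xi_2,\qquad V=C+U^2.$$
Given $C$, the pair $(X,Z)$ is centered Gaussian with unit variances. Moreover, $U$ and $V$ depend on the pair only through $XZ$. The law of $(X,U,V,Z)$ is therefore invariant under exchanging $X$ and $Z$, and under changing both their signs.

Put $q=1+X^2$. Then $U=qC+X\xi_1+\xi_2$, and Gaussian conditioning gives
$$U\mid X\sim\mathcal N(q,\ q^2+q),\qquad C\mid X,U\sim\mathcal N\Big(\frac{1+U}{1+q},\ \frac1{1+q}\Big),$$
$$CX+\xi_1\mid X,U,C\ \sim\ \mathcal N\Big(\frac{XU}{q},\ \frac1q\Big).$$
Since $C=V-U^2$, these are the conditionals of Eq. (4).

**Strong nonlinearity.** The mean $f_U$ is quadratic in $x$. The mean $f_V$ is quadratic in $u$, and is bounded and nonconstant in $x$ when $u\ne-1$. Every section of $f_Z$ tends to zero at infinity, and almost none vanishes identically.

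**Faithfulness.** We must show that no two variables are independent given any subset of the other two. By the exchange symmetry, four cases suffice.

1. *$X$ and $Z$, given $T\subseteq\{U,V\}$.* The sign symmetry gives $\mathbb E[X\mid T]=0$, so independence would imply $\mathbb E[XZ]=0$. But $\mathbb E[XZ]=\mathbb E[C/\sqrt{1+C^2}]>0$.

2. *Two of $X,U,V$, unconditionally.* Both $\mathbb E[U\mid X]=q$ and $\mathbb E[V\mid X]=1+q+2q^2$ are nonconstant. Independence of $U$ and $V$ would give $1=\operatorname{Var}C=\operatorname{Var}V+\operatorname{Var}(U^2)$. But $\operatorname{Var}(U^2)\ge2$, because $U$ is Gaussian with variance one given $(C,X,Z)$.

3. *$X$ and one of $U,V$, given $Z$.* When $|xz|\ge2$, we have $(C+\sqrt{1+C^2}\,xz)^2\ge(1+C^2)(|xz|-1)^2$. Also $C\ge-(1+C^2)$. Hence $\mathbb E[U^2\mid x,z]$ and $\mathbb E[V\mid x,z]$ are both at least $(|xz|-1)^2-1$. Neither is a function of $z$ alone.

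4. *Two of $X,U,V$, given the third, with or without $Z$.* Write $c=v-u^2$. Up to constants,
$$
\begin{aligned}
-2\log p(x,u,v)&=x^2+(c-1)^2+u^2/q-2uc+qc^2+\log q,\\
-2\log p(x,u,v,0)&=x^2+(c-1)^2+x^2c^2+(u-c)^2-\log(1+c^2).
\end{aligned}
$$
Both densities are smooth and positive. Any of these independences would make $\partial_x\partial_u\partial_v$ of the corresponding expression vanish. In both expressions it equals $-8xu$. ∎

## Appendix C. Total reversal

### C.1 Proof of Theorem 4

**Construction.** We work over $\mathbb R$ for (a) and over $\mathbb C$ for (b). Complex Gaussians are circularly symmetric about their means. Let $\Theta,\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_{m-1}$ be independent centered Gaussians of variance one. Put
$$Z_t=\Theta+\xi_t,\qquad L_t=\sum_{j\le t}Z_j,\qquad R_t=\sum_{j>t}Z_j,\qquad Y_t=\overline{L_t}R_t+\eta_t\quad(t<m).$$
Over $\mathbb R$, let $\omega(y)=\operatorname{sign}y$, with $\omega(0)=1$. Over $\mathbb C$, let $\omega(y)=\exp(i\operatorname{Im}y)$. In both cases $|\omega|=1$ and $\omega(\bar y)=\overline{\omega(y)}$. Define
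$$\Omega_t=\prod_{j\le t}\omega(Y_j),\qquad X_t=\Omega_{t-1}Z_t.$$
The observed sequence is $(X_1,Y_1,X_2,\dots,Y_{m-1},X_m)$.

Over $\mathbb C$, each term $w$ is recorded as the two real variables $\operatorname{Re}w\pm\operatorname{Im}w$. Conjugation exchanges these coordinates, and they are independent when $w$ is a complex Gaussian. The DAG $\mathcal G$ has an edge from every coordinate of a term to every coordinate of each later term. Its numbers of nodes and edges are as stated.

**The forward order is an HNM.** Fix $t<m$ and put $k=m-t$. Given $Z_1,\dots,Z_t$, the sum $R_t$ is Gaussian with mean $kL_t/(t+1)$ and variance $v=k(m+1)/(t+1)$. For $j\le t$,
$$Y_j=\overline{L_j}(L_t-L_j)+\overline{L_j}R_t+\eta_j$$
is a noisy affine observation of $R_t$. Given also $Y_1,\dots,Y_r$, where $r\in\{t-1,t\}$, the sum $R_t$ is therefore Gaussian with precision $D_r$ and mean $\tau_r$:
$$D_r=\frac1v+\sum_{j\le r}|L_j|^2,\qquad
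\tau_r=\frac1{D_r}\Big[\frac{L_t}{m+1}+\sum_{j\le r}\big(L_jY_j-|L_j|^2(L_t-L_j)\big)\Big].$$
The difference $Z_{t+1}-R_t/k$ is centered Gaussian with variance $1-1/k$. It is independent of $(Z_1,\dots,Z_t,R_t,Y_1,\dots,Y_t)$.

Since $Z_j=\overline{\Omega_{j-1}}X_j$, the observed past carries the same information as the corresponding $Z$'s and $Y$'s. Hence
$$
\begin{aligned}
Y_t\mid\text{past}&\sim\mathcal N\big(M_Y,\ 1+|L_t|^2/D_{t-1}\big),& M_Y&=\overline{L_t}\,\tau_{t-1},\\
X_{t+1}\mid\text{past}&\sim\mathcal N\big(M_X,\ 1-1/k+1/(k^2D_t)\big),& M_X&=\Omega_t\tau_t/k.
\end{aligned}\tag{7}
$$
As $X_1$ is Gaussian, this is an HNM on $\mathcal G$. Over $\mathbb C$, all its mechanisms are real-analytic.

**The reverse order has the same law.** The density of $(Z,Y)$ is unchanged when $Z$ is multiplied by a scalar of modulus one. The scalar may therefore depend on $Y$, so $(\Omega_{m-1}Z,Y)$ has the law of $(Z,Y)$. Reversing both sequences and conjugating the $Y$'s also preserves this law, because the $Z_t$ are exchangeable. Thus
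$$Z_t^*=\Omega_{m-1}Z_{m+1-t},\qquad Y_t^*=\overline{Y_{m-t}}$$
is a copy of $(Z,Y)$. Its observed variables are
$$X_t^*=Z_t^*\prod_{j<t}\omega(Y_j^*)=\Omega_{m-t}Z_{m+1-t}=X_{m+1-t}.$$
So $(X_m,\overline{Y_{m-1}},\dots,\overline{Y_1},X_1)$ has the law of the forward sequence. The mechanisms in Eq. (7), with relabeled variables, give an HNM on the reverse of $\mathcal G$ with the same distribution.

It remains to prove that Eq. (7) is strongly nonlinear. Let $e$ denote a coordinate direction: $e=1$ over $\mathbb R$, and $e=(1\pm i)/2$ over $\mathbb C$. Let $\rho$ be a real parameter.

**Edges out of $X_s$, for $s\le t$.** Over $\mathbb C$, one non-affine section along an edge suffices, since a nonzero analytic second derivative is nonzero a.e. Over $\mathbb R$, each sign pattern of the $Y$'s gives a rational formula for the mean. These formulas differ only by signs of the $X$'s and of the output. So it suffices to find one non-affine section of the formula with all $\omega(Y_j)=1$.

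Set $X_s=\rho e$, and set all other arguments to zero except as specified below. Every value used has $\omega=1$.

- For $M_X$, changing $Y_t$ from $0$ to $y$ adds
$$\frac{ye}{k}\cdot\frac{\rho}{1/v+(t-s+1)|e|^2\rho^2}.$$
Here we take $y=1$ over $\mathbb R$, and $y\in\{1,2\pi i\}$ over $\mathbb C$. Any prescribed coordinate of $ye$ is nonzero for one of these choices.
- For $M_Y$ with $s<t$, changing $Y_{t-1}$ from $0$ to $1$ adds $|e|^2\rho^2/\big(1/v+(t-s)|e|^2\rho^2\big)$ to each coordinate.
- For $M_Y$ with $s=t$, each coordinate equals $v|e|^2\rho^2/(m+1)$.

In the first two cases, two sections differ by a bounded nonconstant function, so one of them is non-affine. In the third case the section is quadratic.

**Edges out of $Y_j$.** Set $Y_j=\rho e$ and $X_1=1$. For $M_Y$, where $j<t$, also set $X_t=1$. Set all other arguments to zero. As $|\rho|\to\infty$,
$$\frac{M_X}{\rho}=\frac{e\,\omega(\rho e)}{k(1/v+t)}+o(1),\qquad
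\frac{M_Y}{\rho}=\frac{e\,(1+\omega(\rho e))}{1/v+t-1}+o(1).\tag{8}$$
Over $\mathbb C$, we have $\omega(\rho e)=\exp(\pm i\rho/2)$, so no coordinate of either ratio converges. These sections are non-affine, and analyticity again gives the claim.

Over $\mathbb R$, every section in $Y_j$ is affine on each open half-line. For fixed signs of the other $Y$'s, the difference between its two slopes is a rational function of the $X$'s. Eq. (8) shows that this function is not identically zero when those signs are positive, and the other patterns follow by sign changes. Hence almost every section is non-affine. ∎

### C.2 Proof of Corollary 1

Choose $N'\equiv2\pmod4$ with $\max(6,N-4)\le N'\le N-1$. Take the two models of Theorem 4(b) on $N'$ nodes, apply Lemma 4, and add isolated nodes. For the analytic class, omit Lemma 4.

The resulting models have the same distribution and the same skeleton. Their DAGs $\mathcal G$ and $\mathcal G'$ differ on $N'(N'-2)/2\ge(N-4)(N-6)/2$ pairs. A learner has the same output distribution in both cases, so the triangle inequality gives
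$$\mathbb E\,\mathrm{SHD}(\widehat{\mathcal G},\mathcal G)+\mathbb E\,\mathrm{SHD}(\widehat{\mathcal G},\mathcal G')\ge\frac{(N-4)(N-6)}2.$$
This standard two-point argument proves the lower bound. For the upper bound, orient the skeleton by a uniformly random order. Each edge is then wrong with probability $1/2$. ∎

## Appendix D. Limitations

Our lower bounds concern the worst case, and they do not conflict with identifiability for generic mechanisms. Strong nonlinearity permits a null set of affine sections, such as $x=0$ in Eq. (1); the distribution determines the mechanisms only up to null sets. We prove faithfulness only for Theorem 3, and Corollary 1 does not assume it. We do not know whether a complete DAG and its reverse can carry strongly nonlinear HNMs with analytic mechanisms and a common distribution. Theorem 1 rules this out for two and three variables.
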